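\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounding the matrix multiplication exponent\\ with one exact interpolation formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bound $\omega<2.371177$ on the matrix multiplication exponent was first proved with the laser method and a computer search over millions of parameters \citep{dupont}. Much shorter proofs, based on tensor degenerations, have followed the work of \citet{openaiA}. In this note, we reduce the mechanism behind those proofs to one exact formula. First, we write $n$ pairs of $n\times n$ matrices into the coefficients of two polynomials. Second, we recover all $n$ products from the values of these polynomials on a grid of $n^{1+\log_2 5+o(1)}$ points. Finally, we recurse on blocks. This gives $\omega\le\log_2 5<7/3<2.371177$ over every field. The only outside fact used is that a Vandermonde matrix is invertible.
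\end{abstract}

\section{Introduction}

The fastest known algorithms for solving linear systems, finding triangles in graphs and parsing context-free languages all rely on matrix multiplication. Their running times depend on the exponent $\omega$, the infimum of all $\tau$ such that two $M\times M$ matrices over a given field can be multiplied with $O(M^\tau)$ arithmetic operations. Bounds on $\omega$ are therefore quoted by many people who have no occasion to learn the theory behind them.

After \citet{strassen69} proved $\omega<2.81$, progress came from a series of general tools: border rank \citep{bini}, the asymptotic sum inequality \citep{schonhage}, and the laser method \citep{strassen87,cw}, later refined by combination loss analysis \citep{duan,alman}. By optimizing about seven million parameters in this last framework, \citet{dupont} obtained $\omega<2.371177$, and small improvements followed \citep{openaiC,zadeh}. \citet{openaiA} then proved $\omega\le 9/4$ over $\mathbb{C}$, using a new \emph{separation lemma} for bilinear problems whose outputs have been added together. \citet{pass} gave a constructive proof of that bound.

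The simplest proof of $\omega<2.371177$ that we know of appears as an example in three expositions of the $9/4$ bound (\citealp[Section~4]{amanov}; \citealp[Example~2.2]{li}; \citealp[Section~1.2]{dogan}). It starts from a tensor of border rank $q+1$ due to \citet{strassen87}, takes a large tensor power, and applies the separation lemma, which is a second degeneration. The outcome is an approximate algorithm for a direct sum of rectangular matrix products. The asymptotic sum inequality, or a substitute for it, then removes the approximation, cancels the direct sum and symmetrizes the shape. This yields $\omega\le 3\log(q+1)/\log(2q)$.

Here, we prove the case $q=4$ of that bound, $\omega\le\log_2 5$, from scratch and over every field. The proof consists of one exact identity for square matrices and a block recursion. It uses no border rank, degeneration, symmetrization or asymptotic sum inequality (see Table~\ref{tab}).

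\begin{table}[b]
\centering\small
\begin{tabular}{p{4.1cm}|l|p{7.6cm}}
\citet{dupont} & $2.371177$ & laser method, combination loss, numerical certificate\\ \hline
\citet{openaiA} & $2.25$ & separation lemma, degenerations of polynomial multiplication, asymptotic spectrum\\ \hline
\citet{amanov}, \citet{li}, \citet{dogan} & $2.3212$ & separation lemma, border rank of Strassen's tensor, asymptotic sum inequality or a substitute\\ \hline
This note & $2.3220$ & interpolation, block recursion
\end{tabular}
\caption{Proofs of $\omega<2.371177$, the bounds they reach, and their ingredients.}
\label{tab}
\end{table}

Three changes make this possible. First, in place of the border rank decomposition, we interpolate a polynomial of degree $8$ in each of many variables from only five values per variable. The resulting errors miss every coefficient we need. Second, we index matrices by integer vectors. The quadratic weights of the separation lemma then take only $n^{o(1)}$ values, so its limiting parameter becomes an ordinary variable, handled by the same interpolation. Third, taking $q=4$ rather than the optimal $q=3$ makes the matrices square, so the identity can be applied to its own subproblems.

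Our contribution is this simplification; the value $\log_2 5$ and the underlying mechanism belong to the works above. In particular, separating products by a quadratic weight is the idea of \citet{openaiA}, and \citet[Remark~2.4]{li} reports a version by zeroing out in \citet{openaiB}. Our monomials with complementary supports are the form that \citet{cksu} gave to Strassen's construction. Using many coordinates to make a quadratic condition cheap goes back to \citet{behrend}, and \citet{beker} used it for the related problem of avoiding skew corners. Recursing on batches of products is a step taken from \citet{schonhage}. None of these results is assumed below.

In the rest of this note, we construct the identity, turn it into an algorithm, and check the resulting bound by hand.

\section{Interpolation formula}

Fix an integer $d\ge5$, write $[k]:=\{1,\dots,k\}$, and set
\[
  K:=2^d,\qquad I:=\{0,\dots,K-1\}^d\subset\Z^d,\qquad n:=|I|=2^{d^2},\qquad N:=d^2+d.
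\]
We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product and norm on $\Z^d$. Our goal is to compute $n$ products $A_aB_a$, one for each $a\in I$, of $n\times n$ matrices whose rows and columns are also indexed by $I$. Until Section~\ref{sec:small}, we assume that the field $\F$ has more than $5dK^2$ elements.

We work with variables $x_1,\dots,x_N$, $y_1,\dots,y_d$ and $z$, and write $y^u:=y_1^{u_1}\cdots y_d^{u_d}$. Monomials may have negative exponents.

\subsection{Row and column monomials}

The number $N$ is even, and $\binom{N}{N/2}\ge 2^N/(N+1)\ge n$ because $2^d\ge d^2+d+1$. We can therefore choose distinct sets $S_a\subset[N]$ of size $N/2$, one for each $a\in I$.

Call a monomial in $x_1,\dots,x_N$ \emph{full on $S$} if the exponent of $x_k$ lies in $\{1,2,3,4\}$ for $k\in S$ and is $0$ for $k\notin S$. When $|S|=N/2$, there are $4^{N/2}\ge n$ such monomials. For each $a\in I$, choose
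\begin{itemize}
  \item distinct \emph{row monomials} $R_{a,i}$, $i\in I$, that are full on $S_a$;
  \item distinct \emph{column monomials} $C_{a,j}$, $j\in I$, that are full on $[N]\setminus S_a$.
\end{itemize}
They have two properties.
\begin{itemize}
  \item[(P1)] The product $R_{a,i}C_{a,j}$ is full on $[N]$, and for a given $a$ it determines $i$ and $j$.
  \item[(P2)] If $a\ne b$, then some $x_k$ has exponent $0$ in $R_{a,i}C_{b,j}$. Indeed, take $k\in S_b\setminus S_a$, which exists because the two sets are distinct and have the same size.
\end{itemize}

\subsection{Evaluation grid}

Give each variable a \emph{window} of consecutive integer exponents:
\[
  x_k:\ [0,5),\qquad\quad y_k:\ [-K,2K),\qquad\quad z:\ [-dK^2,4dK^2).
\]
A monomial is \emph{small} if all its exponents lie in their windows. For each variable, choose as many distinct nonzero elements of $\F$ as there are integers in its window. The \emph{grid} $\Gamma$ is the Cartesian product of these sets, so
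\begin{equation}\label{eq:size}
  |\Gamma|=5^N\cdot(3K)^d\cdot5dK^2=nr,\qquad\text{where } r:=5d\cdot60^d\cdot5^{d^2}.
\end{equation}

\begin{lemma}\label{lem:weights}
For every small monomial $w$ there are weights $\lambda_w\colon\Gamma\to\F$ such that the sum $\Lambda_w(m):=\sum_{\theta\in\Gamma}\lambda_w(\theta)\,m(\theta)$ has the following properties:
\begin{enumerate}
  \item $\Lambda_w(w)=1$;
  \item $\Lambda_w(m)=0$ for every monomial $m$, small or not, in which some variable has an exponent that lies in its window and differs from its exponent in $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one variable, with window $E$, chosen points $\Theta$, and exponent $e_0$ in $w$. The square matrix $(t^e)_{t\in\Theta,\,e\in E}$ is a Vandermonde matrix with rows scaled by nonzero factors, so it is invertible. Hence there are weights $\lambda(t)$ such that $\sum_{t\in\Theta}\lambda(t)\,t^e$ is $1$ for $e=e_0$ and $0$ for every other $e\in E$. Let $\lambda_w$ be the product of these weights over all variables. Then $\Lambda_w(m)$ is a product of one such sum per variable. All factors are $1$ in the first case, and some factor is $0$ in the second.
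\end{proof}

\subsection{Assembling the identity}

We store all the left matrices in one polynomial and all the right matrices in another.
\begin{equation}\label{eq:fg}
\boxed{\quad
\begin{aligned}
  f&:=\sum_{a,i,u\in I}A_a[i,u]\;R_{a,i}\;y^{a+u}\,z^{|a|^2+2\ip{a}{u}},\\[2pt]
  g&:=\sum_{b,v,j\in I}B_b[v,j]\;C_{b,j}\;y^{-v}\,z^{-2\ip{b}{v}}.
\end{aligned}\quad}
\end{equation}
The entries $A_a[i,u]$ and $B_b[v,j]$ may be elements of $\F$, or square blocks over $\F$ of a common size. To motivate the exponents of $(y,z)$, note that the terms of $fg$ coming from the pair $A_a,B_a$ lie on the hyperplane tangent to the paraboloid $\{(c,|c|^2)\}$ at $c=a$. We read off coefficients only on the paraboloid, which each such hyperplane meets in a single point.

\begin{theorem}\label{thm:identity}
Let $c,i,j\in I$, and let $w$ be the small monomial $R_{c,i}\,C_{c,j}\,y^c z^{|c|^2}$. Then
\begin{equation}\label{eq:identity}
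  (A_cB_c)[i,j]=\sum_{\theta\in\Gamma}\lambda_w(\theta)\,f(\theta)\,g(\theta).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:fg}, the right-hand side is the sum of $\Lambda_w(m)\,A_a[i',u]\,B_b[v,j']$ over all $a,i',u,b,v,j'\in I$, where
\[
  m=R_{a,i'}\,C_{b,j'}\;y^{a+u-v}\,z^{|a|^2+2\ip{a}{u}-2\ip{b}{v}}.
\]
Suppose that $a\ne b$. By (P2), some $x_k$ has exponent $0$ in $m$, and by (P1) its exponent in $w$ is nonzero. Lemma~\ref{lem:weights} gives $\Lambda_w(m)=0$.

Suppose that $a=b$. The exponent of $z$ in $m$ is then
\[
  |a|^2+2\ip{a}{u-v}=|a+u-v|^2-|u-v|^2.
\]
The coordinates of $a+u-v$ lie in $(-K,2K)$ and those of $u-v$ lie in $(-K,K)$, so this exponent lies in $(-dK^2,4dK^2)$. Together with (P1), this shows that $m$ is small. By Lemma~\ref{lem:weights}, $\Lambda_w(m)$ is $1$ if $m=w$ and $0$ otherwise.

If $m=w$, the exponents of $y$ give $a+u-v=c$, and the exponent of $z$ then gives $|u-v|^2=0$. This is an equation between integers, so $u=v$ and $a=c$. Now (P1) gives $(i',j')=(i,j)$. Conversely, these equalities imply $m=w$. The right-hand side of \eqref{eq:identity} is therefore $\sum_{u\in I}A_c[i,u]\,B_c[u,j]$.
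\end{proof}

\section{Applying the formula recursively}\label{sec:rec}

In this section $d$ stays fixed, and implied constants may depend on $d$ and $\F$.

\subsection{Block recursion}

Let $T(k)$ be the number of operations needed to compute a \emph{batch} of $n$ products of $n^k\times n^k$ matrices, so $T(0)\le n$. For $k\ge1$, view every matrix as an $n\times n$ array of blocks of side $n^{k-1}$, and proceed as follows.
\begin{enumerate}
  \item Form the blocks $f(\theta)$ and $g(\theta)$ for all $\theta\in\Gamma$.
  \item Compute the products $f(\theta)g(\theta)$ recursively. By \eqref{eq:size}, they make up $r$ batches.
  \item Obtain every output block from \eqref{eq:identity}.
\end{enumerate}
Steps 1 and 3 form a fixed number of fixed linear combinations of blocks. Thus
\[
  T(k)\le r\,T(k-1)+O(n^{2k}),
\]
and since $r>4^{d^2}=n^2$, we get $T(k)=O(r^k)$. To multiply one pair of $M\times M$ matrices, pad them with zeros to side $n^k$, where $k=\lceil\log_n M\rceil$, and fill the rest of the batch with zero matrices. The cost is $O(M^{\log_n r})$, so
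\begin{equation}\label{eq:omega}
  \omega\le\log_n r.
\end{equation}

\subsection{Dealing with small fields}\label{sec:small}

If $\F$ has at most $5dK^2$ elements, run the algorithm over a fixed finite extension that is large enough. In a basis of the extension that contains $1$, each addition or multiplication costs $O(1)$ operations in $\F$. Hence \eqref{eq:omega} holds over every field.

\section{Verifying the upper bound by hand}

\begin{theorem}
Over every field, $\omega\le\log_2 5<7/3<2.371177$.
\end{theorem}

\begin{proof}
For $d\ge5$ we have $5d\le2^d$, so $r\le120^d\cdot5^{d^2}<2^{7d}\cdot5^{d^2}$. Since $n=2^{d^2}$, inequality \eqref{eq:omega} gives
\[
  \omega\le\log_2 5+\frac7d\qquad\text{for every } d\ge5.
\]
Thus $\omega\le\log_2 5$. Finally, $\log_2 5<7/3$ because $5^3=125<128=2^7$.
\end{proof}

No limit is needed to recover the bound of \citet{dupont}: the single choice $d=200$ gives an algorithm with exponent below $7/3+7/200<2.369$.

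\section{Discussion}

We have derived $\omega<2.371177$ from the identity \eqref{eq:identity} alone. The exponent can be read directly from the construction. Each variable $x_k$ costs a factor of $5$ in the grid and, on average, doubles the number of row monomials, of column monomials and of sets $S_a$. The variables $y$ and $z$ cost a factor of $n^{1+o(1)}$, which is repaid by obtaining $n$ products at once. The constants are far too large for practical use, and the argument does not reach $9/4$. It would be interesting to know whether that bound also follows from a single formula of similar length.

\begin{thebibliography}{99}\small

\bibitem[Alman et~al.(2025)]{alman}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
More asymmetry yields faster matrix multiplication. In \emph{SODA}, 2025.

\bibitem[Amanov et~al.(2026)]{amanov}
A.~Amanov, M.~van den Berg, and J.~Zuiddam.
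Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[Behrend(1946)]{behrend}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.

\bibitem[Beker(2024)]{beker}
A.~Beker. Improved bounds for skew corner-free sets. arXiv:2402.19169, 2024.

\bibitem[Bini(1980)]{bini}
D.~Bini. Relations between exact and approximate bilinear algorithms. Applications.
\emph{Calcolo}, 17:87--97, 1980.

\bibitem[Cohn et~al.(2005)]{cksu}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans.
Group-theoretic algorithms for matrix multiplication. In \emph{FOCS}, 2005.

\bibitem[Coppersmith and Winograd(1990)]{cw}
D.~Coppersmith and S.~Winograd.
Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 9:251--280, 1990.

\bibitem[Do\u{g}an et~al.(2026)]{dogan}
M.~L. Do\u{g}an, V.~Lysikov, K.~Sakabe, and M.~Walter.
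Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716, 2026.

\bibitem[Duan et~al.(2023)]{duan}
R.~Duan, H.~Wu, and R.~Zhou.
Faster matrix multiplication via asymmetric hashing. In \emph{FOCS}, 2023.

\bibitem[Dupont et~al.(2026)]{dupont}
E.~Dupont, M.~Eisenberger, B.~Kozlovskii, A.~Mehrabian, F.~J.~R. Ruiz, A.~See, R.~Zhou, J.~Alman, V.~Vassilevska Williams, and M.~Balog.
Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884, 2026.

\bibitem[Li(2026)]{li}
B.~Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

\bibitem[OpenAI(2026a)]{openaiA}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[OpenAI(2026b)]{openaiB}
OpenAI. Preprint proving $\omega<2.258$, 2026. Lemma~3.3, as described by \citet{li}, where it is reference [Ope26b].

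\bibitem[OpenAI(2026c)]{openaiC}
OpenAI. Staggered extraction for exact matrix multiplication over every field.
Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Pass(2026)]{pass}
R.~Pass. Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

\bibitem[Sch\"onhage(1981)]{schonhage}
A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 10:434--455, 1981.

\bibitem[Strassen(1969)]{strassen69}
V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}, 13:354--356, 1969.

\bibitem[Strassen(1987)]{strassen87}
V.~Strassen. Relative bilinear complexity and matrix multiplication.
\emph{J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem[Zadeh(2026)]{zadeh}
R.~Zadeh. A faster matrix multiplication algorithm through structured optimization. arXiv:2610.10593, 2026.

\end{thebibliography}

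\end{document}
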